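# Nonlinear Moving Averages without Invertibility: Minimax Estimation and a Nearly Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the first-order moving-average block of the Galerkin–ARIMA model, $y_t=\epsilon_t+g(\epsilon_{t-1})$, where $g$ is an unknown smooth function and the innovations are unobserved and Gaussian with unknown variance. Nonparametric theory for such recursions usually reconstructs the latent state from the data, which requires invertibility. We show that invertibility can be dropped, and that its failure makes estimation easier. Over bounded functions with $r\ge 8$ bounded derivatives and at least one critical point, the minimax squared $L^2$ risk is $N^{-2r/(2r+1)}$ up to a logarithm. On the non-invertible part of this class it is $N^{-1+o(1)}$, so the whole function can be estimated at nearly the parametric rate. A single estimator attains both bounds. It uses past observations as instruments for the latent innovation and future observations to amplify errors in $g$.

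## 1 Introduction

Liu and Lin (2025) propose to replace the linear maps of an ARIMA model by basis expansions. On the autoregressive side this is a sieve regression with observed regressors. On the moving-average side the regressor is a past innovation, which is never observed. Their procedure substitutes first-stage residuals for it, while their proofs use a design built from the true innovations.

The difference matters. With no autoregressive lags, the residual is the centered observation, so their second stage targets $E[g(\epsilon_t)\mid y_t]$ instead of $g$. The usual remedy is to update the residuals recursively, which requires invertibility. Smooth nonlinear moving averages easily violate this condition, and checking it requires knowledge of $g$.

The framework therefore raises a basic question. *If the innovations cannot be reconstructed, can the moving-average function still be learned, and how fast?* One might expect a logarithmic rate, as in regression with Gaussian measurement error. We answer the question for first-order models whose moving-average function has a critical point.

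First, we show that dropping invertibility costs at most a logarithmic factor. The minimax risk over the whole class is that of nonparametric regression with an observed regressor.

Second, we show that on the non-invertible models the minimax risk is $N^{-1+o(1)}$, for each fixed smoothness $r\ge8$. The hardest models in the class are therefore invertible ones.

Third, we give an estimator that attains both bounds without knowing the regime or the innovation variance.

The mechanism is specific to moving averages. The noise in $y_{t+1}=g(\epsilon_t)+\epsilon_{t+1}$ is the regressor of the next equation. When the residual recursion is unstable, a small error in $g(\epsilon_t)$ grows until later observations reveal it. This gain almost exactly offsets both the cost of not observing $\epsilon_t$ and the usual cost of resolving fine scales.

## 2 Background and Related Work

### 2.1 Invertibility of Nonlinear Moving Averages

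The residual recursion is $e_t=y_t-g(e_{t-1})$. To first order, it multiplies the error $e_{t-1}-\epsilon_{t-1}$ by $-g'(\epsilon_{t-1})$. Small errors therefore decay or grow geometrically according to the sign of the Lyapunov exponent

$$\lambda=E\log|g'(\epsilon)|.$$

See Granger and Andersen (1978) for the notion of invertibility and Chan and Tong (2010) for this local dichotomy. We call the model *non-invertible* if $\lambda\ge0$, which includes the boundary. An example is $y_t=\epsilon_t+3\cos\epsilon_{t-1}$ with unit innovation variance.

### 2.2 Related Work

The closest rate theory concerns nonparametric GARCH recursions (Bühlmann and McNeil, 2002; Meister and Kreiss, 2016). Deng, Shen and Chan (2026) obtain the rate of Stone (1982), up to logarithms, for general lag orders. They assume that the recursion contracts in its latent arguments. Without invertibility, there are moment methods for parametric nonlinear moving averages (Robinson, 1977) and a theory for non-Gaussian linear processes (Lii and Rosenblatt, 1982). To our knowledge, no convergence rate was available for an unknown moving-average function without invertibility.

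The pair $(y_t,y_{t+1})$ is an errors-in-variables regression with latent regressor $\epsilon_t$. Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) study identification of such models without side information. With Gaussian measurement error, the optimal rates are logarithmic (Fan and Truong, 1993). Here the measurement error is $g(\epsilon_{t-1})$, and we use its dependence on the rest of the series.

Several ingredients are classical. We use ratios of characteristic functions as in Kotlarski (1967), and empirical characteristic functions of moving blocks as in Feuerverger (1990). We also use contraction on average (Diaconis and Freedman, 1999) and Cramér's exponential change of measure. That unstable dynamics sharpen inference is known for parametric chaotic systems (Berliner, 1991). The new elements are the instruments of Lemma 2, the stability result of Proposition 1, and the combination of instruments and amplification in Proposition 2.

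## 3 The Model and the Estimator

### 3.1 Problem Setup and Notation

After any differencing, we observe $y_1,\dots,y_N$ from

$$y_t=\epsilon_t+g(\epsilon_{t-1}),\qquad \epsilon_t\overset{iid}{\sim}\mathcal N(0,\sigma^2).\tag{1}$$

A seasonal lag $m$ reduces to (1) by taking every $m$-th observation. The parameter $\theta=(g,\sigma)$ lies in the set $\Theta$ of Section 4.1. For a fixed interval $I=[-A,A]$, the risk is

$$R_N(\hat g,\theta)=E_\theta\int_I(\hat g-g)^2 .$$

We write $\varphi$ for the density of $\epsilon\sim\mathcal N(0,\sigma^2)$, and put $\langle u\rangle=3+|u|$ and

$$\chi(a,b)=E\,e^{ia\epsilon+ibg(\epsilon)}.$$

A tilde marks objects belonging to a second parameter $\tilde\theta$, and $h=g-\tilde g$. The norm $\|\cdot\|_{C^j}$ is the largest supremum of a partial derivative of order at most $j$. We compare parameters in the weak distance

$$\Delta=|h|_*+|\sigma-\tilde\sigma|,\qquad |h|_*=\sup_{\|\Psi\|_{C^2}\le1}|E\,h(\epsilon)\Psi(\epsilon)|.$$

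Fix a smooth even function $m_0:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $L_\omega$ be the kernel with Fourier transform $m_0(\cdot/\omega)$, and put

$$K_\omega=L_\omega-L_{\omega/2},\qquad \bar K_\omega=L_{4\omega}-L_{\omega/8}.$$

The transform of $K_\omega$ is supported in $\omega/2\le|u|\le2\omega$. The transform $\bar m_\omega$ of $\bar K_\omega$ equals one on $\omega/4\le|u|\le4\omega$ and is supported in $\omega/8\le|u|\le8\omega$.

### 3.2 Instruments and Amplifiers

An *instrument* for $\tilde\theta$ at frequency $u$ is a bounded function $F_u$ of finitely many lags such that $c_{\tilde\theta}(u)=1$, where

$$c_\theta(u)=E_\theta\big[F_u(y_{t-1},y_{t-2},\dots)\,e^{iug(\epsilon_{t-1})}\big].$$

An *amplifier* is a smooth function $S:\mathbb R^k\to[-1,1]$. Its response and gain are

$$\Gamma_\theta(v)=E_\theta\, S(v+\epsilon_1,y_2,\dots,y_k),\qquad G=\Gamma_{\tilde\theta}'(0).$$

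Given $\epsilon_t$, the observations up to time $t$ are independent of the later ones. Hence

$$E_\theta\big[e^{iuy_t}F_u(y_{t-1},\dots)\,S(y_{t+1}-v,y_{t+2},\dots)\mid\epsilon_t\big]=c_\theta(u)\,e^{iu\epsilon_t}\,\Gamma_\theta\big(g(\epsilon_t)-v\big).\tag{2}$$

The instrument gives access to $e^{iu\epsilon_t}$. The amplifier measures the error in a guess $v$ for $g(\epsilon_t)$.

### 3.3 Two-Stage Estimation

Fix $\eta\in(0,1/10]$ and let $n=\lfloor N/2\rfloor$.

**Stage 1: characteristic-function fit.** Let $\Phi_\theta$ be the joint characteristic function of $k_N=\lceil\log N\rceil$ consecutive observations. Let $\hat\Phi$ be its empirical version over all such windows in $y_1,\dots,y_n$. Write $\|\cdot\|_N$ for the supremum norm on $[-N,N]^{k_N}$, and put $\varepsilon_N=(\log N)^2/\sqrt N$.

Fix a dense sequence in $\Theta$. Let $\tilde\theta$ be its first element with $\|\hat\Phi-\Phi_{\tilde\theta}\|_N\le\varepsilon_N$, or its first element if none qualifies.

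**Stage 2: correction by frequency bands.** Classify $\tilde\theta$ as contracting or expanding, as defined in Section 4.4. For each frequency $\omega$, set $B=\omega^{1-\eta}$ and make the following choices.

| $\tilde\theta$ | Instruments | Amplifier | Top frequency $\Omega$ |
|---|---|---|---|
| Contracting | Lemma 3 | $S=\sin$, $k=1$ | $(N/\log N)^{1/(2r+1)}$ |
| Expanding | Lemma 2 | Lemma 4 | $N^{1/(2r)}$ |

Put $\omega_0=N^{\eta/(2r)}$, and round $\omega_0$ and $\Omega$ down to powers of two. For $\omega=2\omega_0,4\omega_0,\dots,\Omega$, let $g_B=L_B*\tilde g$ and define

$$\pi_t(x)=\frac1{2\pi}\int\bar m_\omega(u)\,e^{iu(y_t-x)}F_u(y_{t-1},\dots)\,du,$$

$$Z_t(x)=\int K_\omega(x-x')\,\pi_t(x')\,S\big(y_{t+1}-g_B(x'),y_{t+2},\dots\big)\,dx'.$$

Let $\bar Z_\omega$ be the average of $Z_t$ over all $t$ whose window lies in $[n+2,N]$. These observations are independent of Stage 1. With $G_\omega$ the gain of the amplifier, set

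$$\hat D_\omega=\frac{\bar Z_\omega-K_\omega*\big[\tilde\varphi\,\Gamma_{\tilde\theta}(\tilde g-g_B)\big]}{G_\omega},\qquad 
\hat g=\tilde g+\frac1{\tilde\varphi}\sum_\omega\operatorname{Re}\hat D_\omega .\tag{3}$$

Finally, clip $\hat g$ to $[-M,M]$.

## 4 Theoretical Analysis

### 4.1 Assumptions

Fix an integer $r\ge8$ and a constant $M\ge4$. The set $\Theta$ consists of all $(g,\sigma)$ satisfying the following conditions.

- **(A1) Innovations.** Model (1) holds with $1/M\le\sigma\le M$.
- **(A2) Smoothness.** The functions $g,g',\dots,g^{(r-1)}$ are bounded by $M$, and $g^{(r-1)}$ is $M$-Lipschitz.
- **(A3) Critical point.** There is an $x_0\in[-M,M]$ with $g'(x_0)=0$.

Condition (A3) holds whenever $g$ is not monotone on $[-M,M]$. The point $x_0$ is unknown. It may be degenerate, and there may be infinitely many such points. No condition is placed on $\lambda$.

Let $\Theta_+=\{\theta\in\Theta:\lambda\ge0\}$. Constants $C,c>0$, and the meaning of "large", depend only on $(r,M,A,\eta)$. Constants $C_j$ may also depend on $j$.

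### 4.2 Minimax Rates

**Theorem 1 (Upper bounds).** For each $\eta\in(0,1/10]$ and all large $N$, the estimator (3) satisfies

$$\sup_{\theta\in\Theta}R_N(\hat g,\theta)\le C\Big(\frac{\log N}{N}\Big)^{2r/(2r+1)},\qquad
\sup_{\theta\in\Theta_+}R_N(\hat g,\theta)\le N^{-1+\eta}.$$

**Theorem 2 (Lower bounds).** For all large $N$, with infima over all estimators,

$$\inf_{\check g}\sup_{\theta\in\Theta}R_N(\check g,\theta)\ge cN^{-2r/(2r+1)},\qquad
\inf_{\check g}\sup_{\theta\in\Theta_+}R_N(\check g,\theta)\ge \frac cN.$$

The first lower bound already holds among functions with $\|g'\|_\infty\le1/2$.

The minimax exponent is therefore exactly $2r/(2r+1)$ on $\Theta$ and exactly $1$ on $\Theta_+$. The proofs are in Appendices A.8 and A.9 and rest on the results below.

### 4.3 Instruments and the First Stage

**Lemma 1 (Sensitivity).** Let $Y_j=\alpha_j\epsilon_j+\beta_jg(\epsilon_{j-1})$ for $1\le j\le k$, with fixed $\alpha_j,\beta_j\in\{0,1\}$. For $\theta,\tilde\theta\in\Theta$ and $H\in C^3(\mathbb R^k)$,

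$$|E_\theta H(Y)-E_{\tilde\theta}H(Y)|\le Ck\|H\|_{C^3}\Delta .$$

A critical point transfers information from frequency $u$ to frequencies of order $\sqrt{|u|}$. Iterating this gives instruments with very few lags.

**Lemma 2 (Instruments from a critical point).** For every $\tilde\theta\in\Theta$ and $u\in\mathbb R$, there is an instrument $F_u(y)=\int e^{ia\cdot y}w_u(da)$ with at most $C\log\log\langle u\rangle$ lags. The complex measure $w_u$ is supported on $|a|_\infty\le C\langle u\rangle^{1/2}$, and

$$\|w_u\|_{TV}+\sup_{\theta\in\Theta}E_\theta|F_u|^2\le C\langle u\rangle(\log\langle u\rangle)^C.$$

Moreover, $|c_\theta(u)-1|\le C\langle u\rangle^5\Delta$ for all $\theta\in\Theta$.

**Proposition 1 (First-stage accuracy).** For large $N$ and every $\theta\in\Theta$, with probability at least $1-1/N$,

$$\Delta\le\delta_N:=N^{-1/2}e^{C\sqrt{\log N}}.$$

In particular, $\sigma$ and the smooth linear functionals of $g$ are estimated at nearly the parametric rate throughout $\Theta$. The proofs are in Appendices A.2–A.4.

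### 4.4 Contraction and Amplification

By (A1)–(A3), there is a constant $\kappa\in(0,1/12]$ such that

$$P_\theta\big(|g'(\epsilon)|^{\eta/2}\le1/4\big)\ge12\kappa\qquad\text{for all }\theta\in\Theta .$$

Call $\theta$ *contracting* if $E|g'(\epsilon)|^{\eta/2}\le1-\kappa$, and *expanding* otherwise.

**Lemma 3 (Instruments under contraction).** Let $\tilde\theta$ be contracting and $\omega$ large. For $|u|\le8\omega$, there are instruments with at most $C\log\omega$ lags such that $|F_u|\le2$ and $|c_\theta(u)-1|\le C\omega^5\Delta$ for all $\theta\in\Theta$.

**Lemma 4 (Amplifiers under expansion).** Let $\tilde\theta$ be expanding and $B$ large. There is an amplifier with $k\le C\log B$ such that

$$\|S\|_{C^j}\le C_jB^j\quad(j\ge0),\qquad G\ge B^{1-2\eta}.$$

The proofs are in Appendices A.5 and A.6.

### 4.5 Bias and Variance of the Band Estimates

**Proposition 2.** Condition on a first-stage estimate with $\Delta\le\delta_N$, and let $V_\omega=\sup_{|u|\le8\omega}E_\theta|F_u|^2$. For large $N$ and every band in (3),

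$$\sup_I\big|E_\theta\hat D_\omega-K_\omega*(h\varphi)\big|\le C\delta_N,\qquad
\int_I\operatorname{Var}_\theta\hat D_\omega\le \frac{C\log N}{N}\cdot\frac{\omega V_\omega}{G_\omega^2}.$$

The last ratio explains both rates. Under contraction, $V_\omega$ and $G_\omega$ are of order one, and the ratio is of order $\omega$, as in ordinary regression. Under expansion, $V_\omega$ is at most about $\omega$ and $G_\omega$ is at least about $\omega$, so the ratio is almost bounded. The proof is in Appendix A.7.

## 5 Discussion and Future Work

The results concern estimation of $g$ and make no claim about forecast risk. In a non-invertible model, the residual recursion is unstable even at the true $g$, so forecasting involves a separate filtering problem.

The scope is first-order models with Gaussian innovations, bounded $g$ and a critical point. Strictly monotone functions without a critical point are not covered. Higher orders and an unknown autoregressive map would need a replacement for identity (2).

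The threshold $r\ge8$ has not been optimized, and we do not know whether the factor $N^\eta$ can be removed. Stage 2 consists of sample averages, but we make no computational claim for the search in Stage 1.

## 6 Conclusion

In the first-order models studied here, a nonlinear moving-average function can be estimated at the regression rate without invertibility. When the model is non-invertible, it can be estimated at nearly the parametric rate. The instability that prevents recursive reconstruction of the innovations is the source of the additional information.

## References

Berliner, L. M. (1991). Likelihood and Bayesian prediction of chaotic systems. *J. Amer. Statist. Assoc.* 86.

Bühlmann, P. and McNeil, A. J. (2002). An algorithm for nonparametric GARCH modelling. *Comput. Statist. Data Anal.* 40.

Chan, K.-S. and Tong, H. (2010). A note on the invertibility of nonlinear ARMA models. *J. Statist. Plann. Inference* 140.

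Deng, R., Shen, G. and Chan, N. H. (2026). Nonparametric GARCH: An iterated neural estimator. arXiv:2611.04157.

Diaconis, P. and Freedman, D. (1999). Iterated random functions. *SIAM Rev.* 41.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21.

Feuerverger, A. (1990). An efficiency result for the empirical characteristic function in stationary time-series models. *Canad. J. Statist.* 18.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.

Granger, C. W. J. and Andersen, A. (1978). On the invertibility of time series models. *Stochastic Process. Appl.* 8.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.

Lii, K.-S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for nonGaussian linear processes. *Ann. Statist.* 10.

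Liu, H. and Lin, Z. (2025). A projection-based ARIMA framework for nonlinear dynamics in macroeconomic and financial time series. arXiv:2507.07469.

Meister, A. and Kreiss, J.-P. (2016). Statistical inference for nonparametric GARCH models. *Stochastic Process. Appl.* 126.

Robinson, P. M. (1977). The estimation of a nonlinear moving average model. *Stochastic Process. Appl.* 5.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* 108.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix A: Proofs of Theoretical Results

### A.1 Additional notation and elementary bounds

Give $\Theta$ the topology of convergence of $\sigma$ and locally uniform convergence of $g,\dots,g^{(r-1)}$. It is compact by the Arzelà–Ascoli theorem. If two convergent sequences of parameters have $\Delta\to0$, their limits coincide.

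We have $\|\varphi-\tilde\varphi\|_1+\|\varphi-\tilde\varphi\|_\infty\le C|\sigma-\tilde\sigma|$. In particular, $\Delta$ is symmetric in the two parameters up to a constant factor.

The kernel $L_B$ has integral one and vanishing higher moments. For $f$ satisfying (A2) and $B\ge1$, this gives

$$\|(f-L_B*f)^{(j)}\|_\infty\le CB^{j-r}\ \ (j\le2),\qquad \|(L_B*f)^{(j)}\|_\infty\le C_jB^{j-1}\ \ (j\ge1).\tag{4}$$

Since $\|L_\xi\|_{C^2}\le C\xi^3$ for $\xi\ge1$, we also have

$$\|L_\xi*(h\varphi)\|_\infty\le C\xi^3\Delta,\qquad \|h\varphi-L_\xi*(h\varphi)\|_\infty\le C\xi^{-r}.\tag{5}$$

For $0<\Delta\le1$, the choice $\xi=\Delta^{-1/(r+3)}$ yields

$$\bar h:=\sup_{|x|\le A+1}|h(x)|\le C\Delta^{r/(r+3)}.\tag{6}$$

Let $z_1,z_2,\dots$ be auxiliary independent variables with a fixed smooth density supported in $[-1,1]$. If $T$ is measurable, $|T|\le1$ and $0<\varsigma\le1$, then differentiating the density gives

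$$\big\|y\mapsto E_zT(y+\varsigma z)\big\|_{C^j}\le C_j\varsigma^{-j},\tag{7}$$

with constants independent of the dimension.

### A.2 Proof of Lemma 1

Keep $\sigma$ fixed, and let $Y^s$ be generated by $g_s=\tilde g+sh$ for $0\le s\le1$. Then

$$\frac d{ds}EH(Y^s)=\sum_j\beta_jE\big[h(\epsilon_{j-1})\Psi_{j,s}(\epsilon_{j-1})\big],\qquad \Psi_{j,s}(x)=E[\partial_jH(Y^s)\mid\epsilon_{j-1}=x].$$

The variable $\epsilon_{j-1}$ enters at most two coordinates of $Y^s$, and $\|g_s\|_{C^2}\le M$. Hence $\|\Psi_{j,s}\|_{C^2}\le C\|H\|_{C^3}$, and each summand is at most $C\|H\|_{C^3}|h|_*$.

Changing $\sigma$ to $\tilde\sigma$ then changes the law of the $k+1$ innovations by at most $Ck|\sigma-\tilde\sigma|$ in total variation. ∎

### A.3 Proof of Lemma 2

Here $\chi$, $g$ and $\varphi$ refer to the parameter for which the instruments are built.

*Construction.* For $|u|\le1/M$, take the constant $F_u=1/\chi(0,u)$. It is bounded because $|\chi(0,u)|\ge\cos1$. For larger $|u|$, we choose a cutoff $\ell=\ell(u)<|u|$ below and define recursively

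$$J=\int_{|a|\le\ell}|\chi(a,u)|^2da,\qquad
F_u(y_{-1},y_{-2},\dots)=\frac1J\int_{|a|\le\ell}\overline{\chi(a,u)}\,e^{iay_{-1}}F_a(y_{-2},\dots)\,da.$$

Since $y_{-1}=\epsilon_{-1}+g(\epsilon_{-2})$ and $\epsilon_{-1}$ is independent of the past,

$$E\big[F_ue^{iug(\epsilon_{-1})}\big]=\frac1J\int_{|a|\le\ell}|\chi(a,u)|^2\,E\big[F_ae^{iag(\epsilon_{-2})}\big]\,da=1.$$

So $F_u$ is an instrument. Under every $\theta\in\Theta$, the conditional density of $y_{-1}$ given earlier observations is at most $M$. Cauchy–Schwarz, and Plancherel's theorem in $y_{-1}$, therefore give

$$\|w_u\|_{TV}\le\Big(\frac{2\ell}J\Big)^{1/2}\sup_{|a|\le\ell}\|w_a\|_{TV},\qquad
E_\theta|F_u|^2\le \frac CJ\sup_{|a|\le\ell}E_\theta|F_a|^2.\tag{8}$$

*Large frequencies.* Let $\rho\in(0,1)$ be a small constant. For $|u|>2\rho^{-2}$, take $\ell=|u|^{1/2}/\rho$. Because $|g(x)-g(x_0)|\le M(x-x_0)^2/2$,

$$\Big|\int L_{\ell/2}(x-x_0)\varphi(x)e^{iu(g(x)-g(x_0))}dx-\varphi(x_0)\Big|\le C(\ell^{-1}+|u|\ell^{-2})\le C\rho.$$

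Fix $\rho$ so that the right side is at most $\varphi(x_0)/2$ throughout $\Theta$. By Fourier inversion, the integral has modulus at most

$$\int_{|a|\le\ell}|\chi(a,u)|\,da\le(2\ell J)^{1/2}.$$

Thus $J\ge c/\ell$, and both factors in (8) are at most $C\ell$.

*Intermediate frequencies.* For $1/M<|u|\le2\rho^{-2}$, take $\ell=1/M$. The function $a\mapsto\chi(a,u)$ is entire and not identically zero, so $J>0$. Continuity and compactness of $\Theta\times[-2\rho^{-2},2\rho^{-2}]$ give $J\ge c$.

*Iteration.* Let $Q(v)$ be the supremum of the two quantities in (8) over $\rho^2|u|\le v$ and $\theta\in\Theta$. For large frequencies, $\rho^2\ell(u)=(\rho^2|u|)^{1/2}$. Hence

$$Q(2)\le C,\qquad Q(v)\le C\sqrt v\,Q(\sqrt v)\quad(v>2).$$

The recursion stops after $O(\log\log\langle v\rangle)$ steps and gives $Q(v)\le Cv(\log\langle v\rangle)^C$. The claims about lags and support follow from the construction.

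Finally, apply Lemma 1 to $H(y,y')=F_u(y)e^{iuy'}$, whose $C^3$ norm is at most $C\|w_u\|_{TV}\langle u\rangle^3$. This gives the bound on $c_\theta(u)-1$. ∎

### A.4 Proof of Proposition 1

**Step 1: concentration.** Windows that start $k_N+1$ periods apart are independent. Split the windows into $k_N+1$ independent subsequences and apply Hoeffding's inequality. For each fixed $u$,

$$P_\theta\big(|\hat\Phi(u)-\Phi_\theta(u)|>\varepsilon_N/2\big)\le Ck_Ne^{-c(\log N)^3}.$$

A grid of mesh $N^{-2}$ in $[-N,N]^{k_N}$ has at most $e^{C(\log N)^2}$ points. Outside an event of probability at most $Ne^{-cN}$, all $|y_t|\le\sqrt N$, and then both functions are $Ck_N\sqrt N$-Lipschitz.

Hence $\|\hat\Phi-\Phi_\theta\|_N<\varepsilon_N$ with probability at least $1-1/N$. On that event Stage 1 finds a qualifying element, by continuity of $\theta\mapsto\Phi_\theta$, and

$$\|\Phi_\theta-\Phi_{\tilde\theta}\|_N\le2\varepsilon_N.\tag{9}$$

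It remains to show that (9) implies $\Delta\le\delta_N$ for large $N$. We argue along an arbitrary sequence of pairs satisfying (9), which gives uniformity. By symmetry, assume $\tau=\tilde\sigma^2-\sigma^2\ge0$. Put $X=\epsilon+\sqrt\tau\,\zeta$, where $\zeta$ is an independent standard normal variable.

**Step 2: an approximate identity.** Let $b=1/(2M)$ and $|u|\le N$. Use the instrument of Lemma 2 for $\tilde\theta$, and write $c(u)=c_\theta(u)$. Independence gives

$$E_\theta\big[F_ue^{iuy_t+iby_{t+1}}\big]=c(u)\chi(u,b)e^{-\sigma^2b^2/2}.$$

The left side is the integral of $\Phi_\theta$ against $w_u$, and $\|w_u\|_{TV}\le C\langle u\rangle^{5/4}$. Apply (9) at this $b$, and again with $b$ replaced by zero:

$$\big|\tilde\chi(u,b)e^{-\tau b^2/2}-c(u)\chi(u,b)\big|\le C\langle u\rangle^{5/4}\varepsilon_N,$$

$$\big|c(u)-e^{-\tau u^2/2}\big|\le Ce^{M^2u^2/2}\langle u\rangle^{5/4}\varepsilon_N .$$

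Lemma 2 also gives $|c(u)-e^{-\tau u^2/2}|\le C\langle u\rangle^5\Delta$. Integration by parts gives $|\chi(u,b)|\le C\langle u\rangle^{-r}$. Define

$$\mathcal R(u)=\tilde\chi(u,b)e^{-\tau b^2/2}-\chi(u,b)e^{-\tau u^2/2}
=E\,e^{iuX}\big[e^{-\tau b^2/2}e^{ib\tilde g(X)}-e^{ibg(\epsilon)}\big].$$

Put $U=(\log N)^{1/4}$. Use the first bound on $c(u)-e^{-\tau u^2/2}$ for $|u|\le U$, the second for $U<|u|\le N$, and $|\mathcal R|\le2$ beyond. For all $u$,

$$|\mathcal R(u)|\le C\langle u\rangle^{5/4}\big(e^{M^2U^2/2}\varepsilon_N+U^{-2}\Delta\big).$$

Let $\|\Psi\|_{C^2}\le1$, and cut $\Psi$ off smoothly outside $|x|\le2M\sqrt{\log N}$. This changes the expectation below by $O(1/N)$. The truncated function $\Psi_1$ has Sobolev norm $\|\Psi_1\|_{H^2}\le CU$, so Cauchy–Schwarz gives $\int\langle u\rangle^{5/4}|\hat\Psi_1|\le CU$. Fourier inversion yields

$$\Big|E\,\Psi(X)\big[e^{-\tau b^2/2}e^{ib\tilde g(X)}-e^{ibg(\epsilon)}\big]\Big|\le\gamma:=CUe^{M^2U^2/2}\varepsilon_N+\frac{C\Delta}{U}.\tag{10}$$

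Since $\Delta$ is bounded, $\gamma\to0$.

**Step 3: the function.** Replacing $X$ by $\epsilon$ and $e^{-\tau b^2/2}$ by one in (10) costs $O(\tau)$. This follows from Taylor's theorem and $E[\zeta\mid\epsilon]=0$.

Write $e^{ibg}-e^{ib\tilde g}=hq$, where

$$q=ib\,e^{ib\tilde g}\,\frac{e^{ibh}-1}{ibh}.$$

As $|bh|\le1$, we have $\|1/q\|_{C^2}\le C$. Testing against $\Psi/q$ gives

$$|h|_*\le C(\gamma+\tau).\tag{11}$$

Next, $\tau\to0$. Indeed, by (9), any limit pair has the same marginal law of $y_t$. Dividing characteristic functions shows that, for this pair, $g(\epsilon)$ has the law of $\tilde g(X)+\sqrt\tau\,\zeta'$, with $\zeta'$ an independent standard normal variable. Boundedness of $g$ forces $\tau=0$.

By (11) and compactness, $h\to0$ locally uniformly together with two derivatives.

**Step 4: the variance.** Let $\psi\ge0$ be a fixed smooth bump, translated so that it is supported within $1/(8M)$ of a critical point of $\tilde g$ in $[-M,M]$. Then $E\psi(X)\ge c$, and $|\tilde g'|\le1/8$ on the support of $\psi$.

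Apply (10) to a constant multiple of $\psi e^{-ib\tilde g}$ and take real parts:

$$(1-e^{-\tau b^2/2})E\psi(X)\le E\,\psi(X)\big[1-\cos\big(b(g(\epsilon)-\tilde g(X))\big)\big]+C\gamma.$$

The left side is at least $\tau b^2E\psi(X)/4$. On the support of $\psi$, the bracket is at most

$$b^2h(\epsilon)^2+b^2\big(\tilde g(\epsilon)-\tilde g(X)\big)^2\le b^2\Big[h(\epsilon)^2+\frac{(X-\epsilon)^2}{32}+C(X-\epsilon)^4\Big].$$

Given $X$, the variable $X-\epsilon$ is Gaussian with mean $\tau X/\tilde\sigma^2$ and variance at most $\tau$. Therefore

$$\frac\tau4E\psi(X)\le E[\psi(X)h(\epsilon)^2]+\Big(\frac\tau{32}+C\tau^2\Big)E\psi(X)+C\gamma.$$

Put $\psi_\tau(x)=E\psi(x+\sqrt\tau\zeta)$. This function and its first two derivatives are uniformly bounded and vanish uniformly at infinity. By Step 3,

$$E[\psi(X)h(\epsilon)^2]\le|h|_*\|h\psi_\tau\|_{C^2}=o(1)|h|_*.$$

Since $\tau\to0$, we obtain $\tau\le C\gamma+o(1)|h|_*$. With (11), this gives $\Delta\le C\gamma$. For large $N$, the term $C\Delta/U$ in $\gamma$ can be absorbed into the left side, leaving $\Delta\le\delta_N$. ∎

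### A.5 Proof of Lemma 3

Work under $\tilde\theta$ and omit tildes. Put $s=\eta/2$ and $\mathcal V(d)=\min(|d|,d_0)^s$, where $(Md_0)^s=\kappa/2$. We claim that

$$E\,\mathcal V\big(g(\epsilon+d)-g(\epsilon)\big)\le(1-c)\mathcal V(d)\qquad(|d|\le2M+1).\tag{12}$$

For $|d|\le d_0$, this follows from $|g(x+d)-g(x)|\le|d|(|g'(x)|+Md_0)$ and the contraction condition.

For larger $|d|$, note that $|\int_0^T(g(x+d)-g(x))dx|\le2M|d|$. For a sufficiently large constant $T$, some $x\in[0,T]$ therefore has $|g(x+d)-g(x)|\le d_0/4$. By Lipschitz continuity, $|g(\epsilon+d)-g(\epsilon)|\le d_0/2$ with probability at least $c$. This proves (12).

Relabel the $k$ lags as $y_1,\dots,y_k$ in time order. Run the residual recursion with added noise:

$$e_1=y_1+\varsigma z_1,\qquad e_{j+1}=y_{j+1}+\varsigma z_{j+1}-g(e_j).$$

The errors $d_j=e_j-\epsilon_j$ satisfy $|d_j|\le2M+1$ and

$$d_{j+1}=g(\epsilon_j)-g(\epsilon_j+d_j)+\varsigma z_{j+1},$$

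with $d_j$ independent of $\epsilon_j$. Since $\mathcal V$ is subadditive, (12) gives $E\mathcal V(d_k)\le C\varsigma^s$ for $k=\lceil C\log(1/\varsigma)\rceil$.

Let $n_u=Ee^{iu(g(\epsilon_k)-g(e_k))}$. Using $|e^{ix}-1|\le2|x|^s$, we get $|n_u-1|\le C(\omega\varsigma)^s$ for $|u|\le8\omega$. This is at most $1/2$ if $\varsigma=c/\omega$.

Then $F_u=n_u^{-1}E_ze^{-iug(e_k)}$ is an instrument with $|F_u|\le2$. By (7), $\|F_u\|_{C^3}\le C\omega^3$. Lemma 1, applied to $F_u(y)e^{iuy'}$, gives the remaining bound. ∎

### A.6 Proof of Lemma 4

Again work under $\tilde\theta$ and omit tildes.

**Step 1: paths that expand.** The variable $|g'(\epsilon)|^{\eta/2}$ has mean greater than $1-\kappa\ge3/4$. It is at most $1/4$ with probability at least $12\kappa$, so its variance is at least $3\kappa$. Thus $E|g'(\epsilon)|^\eta\ge1+\kappa$.

Choose constants $A_0,\rho>0$, uniformly over $\Theta$, such that

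$$\mu:=E\big[|g'(\epsilon)|^\eta1_{\mathcal D}(\epsilon)\big]\ge1+\kappa/2,\qquad \mathcal D=\{x:|x|\le A_0,\ |g'(x)|\ge\rho\}.$$

For a sequence $(e_j)$, put $W_0=1$ and $W_j=\prod_{i\le j}(-g'(e_i))$. Let $\Lambda=B^{1-\eta/2}$, and let $\nu$ be the first $j$ with $|W_j|\ge\Lambda$. For constants chosen next, put $k=\lceil C\log B\rceil$ and

$$\mathcal E=\{\nu<k,\ \text{and }e_j\in\mathcal D,\ |W_j|\ge c_0\text{ for all }1\le j\le\nu\}.$$

Let $P$ make the $e_j$ independent with density $\varphi$. Let $Q$ make them independent with density $\mu^{-1}|g'|^\eta1_{\mathcal D}\varphi$.

Under $Q$, the increments of $\log|W_j|$ are bounded. Their mean is at least $\eta^{-1}\log\mu\ge c$, because relative entropy is nonnegative. By Hoeffding's inequality and a sum over $j$, there are constants $c_0,c_1>0$ such that $|W_j|\ge c_0e^{c_1j}$ for all $j$ with $Q$-probability at least $1/2$. Hence $Q(\mathcal E)\ge1/2$ if the constant in $k$ is large enough.

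Since $|W_\nu|\le M\Lambda$,

$$P(\mathcal E)=E_Q\big[1_{\mathcal E}\,\mu^\nu|W_\nu|^{-\eta}\big]\ge\tfrac12(M\Lambda)^{-\eta}.\tag{13}$$

**Step 2: the statistic.** Given $x\in\mathbb R^k$, compute $e_1=x_1$ and $e_{j+1}=x_{j+1}-g(e_j)$. Define

$$T(x)=1_{\mathcal E}\operatorname{sgn}(W_\nu e_{\nu+1}),\qquad S_0(x)=E_zT(x+z/B).$$

By (7), $\|S_0\|_{C^j}\le C_jB^j$. Let $\Gamma_0$ be the response of $S_0$.

For the input $(v+\epsilon_1,y_2,\dots,y_k)+z/B$, the errors $d_j=e_j-\epsilon_j$ satisfy

$$d_1=v+z_1/B,\qquad d_{j+1}=g(e_j-d_j)-g(e_j)+z_{j+1}/B.$$

Given $z$, the error $d_j$ is a function of $e_1,\dots,e_{j-1}$. Conditionally on these variables, $e_j$ is $\mathcal N(d_j,\sigma^2)$.

**Step 3: propagation of a shift.** Take $v=\pm\delta$, where $\delta=1/(k^2\Lambda)$. For large $B$, we have $1/B\le\delta/k^2$.

On $\mathcal E$, put $q_j=d_{j+1}/W_j$ for $0\le j\le\nu$. Suppose that $|q_{j-1}|\le2\delta$ for some $1\le j\le\nu$. Then $|d_j|\le2\delta\Lambda=2/k^2$, and Taylor's theorem gives

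$$|q_j-q_{j-1}|=\frac{|d_{j+1}+g'(e_j)d_j|}{|W_j|}\le\frac{M|d_j|}{2\rho}|q_{j-1}|+\frac1{c_0B}\le\frac{C\delta}{k^2}.$$

By induction, for large $B$ and all $j\le\nu$,

$$|q_j-v|\le C\delta/k\le\delta/2.$$

So $\operatorname{sgn}(W_\nu)d_{\nu+1}=|W_\nu|q_\nu$ has the sign of $v$ and modulus at least $1/(2k^2)$.

On $\mathcal E$, the density of $(e_1,\dots,e_\nu)$ given $z$, relative to $P$, is

$$\prod_{j\le\nu}\frac{\varphi(e_j-d_j)}{\varphi(e_j)}\ge e^{-C/k}\ge\frac12 .$$

The event $\mathcal E\cap\{\nu=j\}$ depends only on $e_1,\dots,e_j$. Integrating out $\epsilon_{\nu+1}$ and using (13), we obtain

$$\Gamma_0(\delta)\ge ck^{-2}\Lambda^{-\eta},\qquad \Gamma_0(-\delta)\le0.$$

By the mean value theorem, some $v_0$ has $\Gamma_0'(v_0)\ge c\Lambda^{1-\eta}$. This is at least $B^{1-2\eta}$ for large $B$. Take $S(x)=S_0(x_1+v_0,x_2,\dots,x_k)$. ∎

### A.7 Proof of Proposition 2

Write $K=K_\omega$, $G=G_\omega$, $\Gamma=\Gamma_\theta$ and $\tilde\Gamma=\Gamma_{\tilde\theta}$. In both regimes, the windows have length at most $C\log\omega$, and for $|u|\le8\omega$ and $j\ge0$,

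$$|c_\theta(u)-1|\le C\omega^5\Delta,\qquad \|\Gamma^{(j)}\|_\infty+\|\tilde\Gamma^{(j)}\|_\infty\le C_jB^j,\qquad G\ge c.$$

For $S=\sin$, the last bound holds because $G=e^{-\tilde\sigma^2/2}$.

Call a term *negligible* if it is $O(\omega^{-j})$ for every $j$. Since $\omega\ge N^{\eta/(2r)}$, negligible terms are $O(1/N)$. We also use $\omega^{0.9}\le B\le\omega\le N^{1/16}$.

**Step 1: two localization estimates.** Let $f$ be $g$ or $\tilde g$. By (4) and the chain rule, $x\mapsto\Gamma(v\pm(L_B*f)(x))$ has $j$-th derivative at most $C_jB^j$, uniformly in $v$.

Replacing $g$ by $L_B*g$ inside $\Gamma$ costs $CB^{1-r}$. Repeated integration by parts then gives

$$\big|E\,e^{iu\epsilon}\Gamma(g(\epsilon)-v)\big|\le CB^{1-r}\qquad(|u|\ge\omega/8,\ v\in\mathbb R),\tag{14}$$

because the smoothed term is $O((B/\omega)^j)$ for every $j$, and $B/\omega=\omega^{-\eta}$.

Next, suppose that $\|\phi^{(j)}\|_\infty\le C_jB^j$ for all $j$. Then, uniformly in $x$ and $e$,

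$$\int\bar K_\omega(e-x')K(x-x')\phi(x')\,dx'=K(x-e)\phi(e)+\text{negligible}.\tag{15}$$

Indeed, $\phi-L_{\omega/8}*\phi$ is negligible in the supremum norm. For $L_{\omega/8}*\phi$ the identity is exact, because its product with $K(x-\cdot)$ has spectrum in $\omega/4\le|u|\le9\omega/4$, where $\bar m_\omega=1$.

**Step 2: the mean.** By (2),

$$E_\theta Z_t(x)=\frac1{2\pi}\iint K(x-x')\,\bar m_\omega(u)c_\theta(u)e^{-iux'}\,E\big[e^{iu\epsilon}\Gamma(g(\epsilon)-g_B(x'))\big]\,du\,dx'.$$

By (14), replacing $c_\theta(u)$ by one costs at most $C\omega^6B^{1-r}\Delta\le C\Delta$. The integral in $u$ then produces $\bar K_\omega(\epsilon-x')$.

Apply (15) with $\phi(x')=\Gamma(g(\epsilon)-g_B(x'))$, and put $\varrho=\tilde g-g_B$. This gives

$$E_\theta Z_t=K*\big[\varphi\,\Gamma(\varrho+h)\big]+O(\Delta+1/N).\tag{16}$$

**Step 3: linearization.** Decompose

$$\varphi\Gamma(\varrho+h)-\tilde\varphi\tilde\Gamma(\varrho)
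=\varphi\,(\Gamma-\tilde\Gamma)(\varrho+h)+\varphi\big[\tilde\Gamma(\varrho+h)-\tilde\Gamma(\varrho)\big]+(\varphi-\tilde\varphi)\tilde\Gamma(\varrho).$$

We convolve each term with $K$ and evaluate on $I$. The functions $K*\varphi$ and $K*\tilde\varphi$ are negligible, as is $\int_{|x|>1}|K|$. We omit negligible terms below.

For the first term, Lemma 1 applied to $\partial_1S$ gives $\|(\Gamma-\tilde\Gamma)'\|_\infty\le C\omega^4\Delta$. Subtract the constant $(\Gamma-\tilde\Gamma)(0)$ and use (4). The contribution is at most

$$C\omega^4\Delta(B^{-r}+\bar h).$$

For the third term, subtract the constant $\tilde\Gamma(0)$. The contribution is at most $C\Delta B^{1-r}$.

The second term equals

$$G\,h\varphi+\big(\tilde\Gamma'(\varrho)-G\big)h\varphi+O(B^2h^2).$$

By (4), $\|\tilde\Gamma'(\varrho)-G\|_{C^2}\le CB^{4-r}$. Also $\|K\|_{C^2}\le C\omega^3$. By the definition of $|h|_*$, the middle term contributes at most $C\omega^3B^{4-r}\Delta\le C\Delta$. The last contributes at most $C\omega^2\bar h^2$.

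Combining these bounds with (16) and $G\ge c$,

$$\sup_I\big|E_\theta\hat D_\omega-K*(h\varphi)\big|\le C\big(\Delta+\omega^4\Delta\bar h+\omega^2\bar h^2+1/N\big).$$

By (6) and $r\ge8$, we have $\bar h\le C\delta_N^{8/11}\le N^{-1/3}$ for large $N$. Hence $\omega^4\bar h\le1$ and $\omega^2\bar h^2\le N^{-13/24}\le\delta_N$. This proves the bias bound.

**Step 4: the variance.** Since $|S|\le1$ and $\|K\|_1\le C$, Young's inequality and Plancherel's theorem give

$$E_\theta\int|Z_t|^2\le CE_\theta\int|\pi_t|^2\le C\int\bar m_\omega(u)^2E_\theta|F_u|^2\,du\le C\omega V_\omega.$$

The sequence $(Z_t)$ is stationary and $C\log N$-dependent, and $\bar Z_\omega$ averages at least $N/3$ terms. Dividing by $G^2$ proves the variance bound. ∎

### A.8 Proof of Theorem 1

By Proposition 1 and clipping, the event $\Delta>\delta_N$ contributes $O(1/N)$ to the risk. Condition on a first stage with $\Delta\le\delta_N$. Clipping does not increase the error.

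The kernels telescope: $\sum_\omega K_\omega=L_\Omega-L_{\omega_0}$. By (5),

$$\sum_\omega K_\omega*(h\varphi)=h\varphi+O(\Omega^{-r}+\omega_0^3\delta_N).$$

On $I$, we have $\tilde\varphi\ge c$ and $h\varphi/\tilde\varphi=h+O(\delta_N)$. By Proposition 2 and Minkowski's inequality, the square root of the conditional risk is at most

$$C\Big[\Omega^{-r}+(\omega_0^3+\log N)\delta_N+\sum_\omega\Big(\frac{\omega V_\omega\log N}{NG_\omega^2}\Big)^{1/2}\Big].\tag{17}$$

The square of the middle term is at most $N^{-1+3\eta/r+o(1)}$. This is $o(N^{-2r/(2r+1)})$, since $3\eta/r<1/(2r+1)$.

If $\tilde\theta$ is contracting, then $V_\omega\le4$ and $G_\omega\ge c$. The sum in (17) is at most $C(\Omega\log N/N)^{1/2}$. The conditional risk is therefore at most $C(\log N/N)^{2r/(2r+1)}$.

If $\tilde\theta$ is expanding, then $V_\omega\le C\omega(\log\omega)^C$ and $G_\omega\ge\omega^{(1-\eta)(1-2\eta)}\ge\omega^{1-3\eta}$. Thus

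$$\frac{\omega V_\omega}{G_\omega^2}\le C\omega^{6\eta}(\log N)^C .$$

With $\Omega\asymp N^{1/(2r)}$, the conditional risk is at most $N^{-1+3\eta/r+o(1)}$. The two cases together prove the first assertion.

Now let $\theta\in\Theta_+$. Jensen's inequality gives $E_\theta|g'(\epsilon)|^{\eta/2}\ge e^{\eta\lambda/2}\ge1$. This moment is continuous on the compact set $\Theta$. So for large $N$, uniformly over $\Theta_+$, every $\tilde\theta$ with $\Delta\le\delta_N$ is expanding. The second assertion follows because $3\eta/r<\eta$. ∎

### A.9 Proof of Theorem 2

Take $\sigma=1$. We use the standard two-point and hypercube reductions (Tsybakov, 2009, Chapter 2).

*The full class.* Place $m=\lceil N^{1/(2r+1)}\rceil$ disjoint rescaled smooth bumps inside $(0,A)$, each of width proportional to $1/m$ and height $cm^{-r}$. For small $c$, every sum of a subset of the bumps belongs to $\Theta$ and satisfies $\|g'\|_\infty\le1/2$.

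Reveal $\epsilon_0$, which can only increase Kullback–Leibler divergences. Let $g$ and $g^\dagger$ differ by one bump. Put $e_0=\epsilon_0$ and $e_t=y_t-g^\dagger(e_{t-1})$. Under $g$,

$$\|e_t-\epsilon_t\|_2\le\|g-g^\dagger\|_{L^2(\varphi)}+\tfrac12\|e_{t-1}-\epsilon_{t-1}\|_2 .$$

The conditional laws of $y_t$ under the two models are Gaussian with unit variance, and their means differ by $e_t-\epsilon_t$. The divergence is therefore

$$\frac12\sum_{t=1}^NE(e_t-\epsilon_t)^2\le2N\|g-g^\dagger\|^2_{L^2(\varphi)}\le CNm^{-2r-1}\le C.$$

Each bump has squared $L^2(I)$ norm of order $m^{-2r-1}$. Assouad's lemma gives risk at least $cm^{-2r}$.

*The non-invertible class.* For $|a|\le1$, let $g_a(x)=3\cos(x+a)+a$. These functions satisfy (A2) and (A3). The Fourier series

$$\log|\sin x|=-\log2-\sum_{j\ge1}\frac{\cos(2jx)}j$$

gives

$$\lambda\ge\log\frac32-\sum_{j\ge1}\frac{e^{-2j^2}}j>0 .$$

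So every $(g_a,1)$ lies in $\Theta_+$.

Under $g_a$, we have $y_t=(\epsilon_t+a)+3\cos(\epsilon_{t-1}+a)$. The sample is thus a fixed function of $N+1$ independent $\mathcal N(a,1)$ variables. The divergence between $a=0$ and $a=N^{-1/2}$ is at most one, while

$$N\int_I(g_{N^{-1/2}}-g_0)^2\longrightarrow\int_I(1-3\sin x)^2dx>0.$$

Le Cam's two-point bound gives risk at least $c/N$. ∎
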